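# Nondominated superadditive lifting of generalized flow cover inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, Nemhauser and Savelsbergh lift the simple generalized flow cover inequality with a superadditive lower bound $g$ on its lifting function $f$. Under the two nondegeneracy assumptions needed to define their inequality, we show that $f$ itself is superadditive unless the cover has one special form, which we call exceptional. For every other cover we list all facet-defining liftings and find a most violated one in $O(n\log n)$ operations. For exceptional covers we give closed-form superadditive functions that are nondominated and exceed $g$ wherever $g<f$, and we prove that finding any facet-defining lifting is NP-hard.

## 1. Introduction

Fixed costs in a mixed 0-1 program are usually modeled by variable upper bounds, which tend to give weak LP relaxations. Branch-and-cut codes tighten these relaxations with the flow cover inequalities of Padberg, Van Roy and Wolsey [10] and Van Roy and Wolsey [13].

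Gu, Nemhauser and Savelsbergh [3] strengthened these cuts by sequence independent lifting. They obtained lifted flow cover inequalities (LFCIs) and lifted simple generalized flow cover inequalities (LSGFCIs), and the second family performed best in their experiments. To derive it, they computed the exact lifting function $f$ and replaced it by a superadditive function $g\le f$. They proved $f$ superadditive only in cases where $f=g$.

Related work has mainly changed the starting inequality or the model. Marchand and Wolsey [9] and Louveaux and Wolsey [8] pass to a knapsack set with one unbounded continuous variable. This leads to the function $G\le g$ of Section 4. Atamtürk [1] lifts flow pack inequalities, Shebalov and Klabjan [12] allow more general variable upper bounds, and Letchford and Souli [7] convert knapsack inequalities into flow inequalities. To our knowledge, the gap between $g$ and $f$ has remained.

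We determine how much of this gap can be closed. We assume, as the definition of an LSGFCI requires, that some inflow arc of the cover has capacity above the excess and that the capacities of the lifted arcs lie in the domain of $f$. The answer depends on whether the cover is *exceptional* (Definition 1). A cover with two inflow arcs of capacity above the excess is never exceptional.

- The function $f$ is superadditive if and only if the cover is not exceptional. In that case all facet-defining liftings have a closed form, and a most violated lifting can be found in $O(n\log n)$ operations.
- For every cover, there is an explicit nondominated superadditive function that lies between $g$ and $f$ and exceeds $g$ wherever $g<f$. The resulting inequalities are at least as strong as the LSGFCI and, after a splitting of arcs, the LFCI. They include facets that $g$ does not produce from any cover.
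- For exceptional covers, it is NP-hard to find even one facet-defining lifting.

The cover is regarded as given throughout, and we report no computational experiments.

Sections 2 and 3 recall flow covers and lifting. Section 4 constructs the superadditive functions, and Sections 5 and 6 apply them to the two families of [3]. Section 7 contains the hardness result. The proof of superadditivity is in the Appendix.

## 2. Flow cover inequalities

Let $N=N^+\cup N^-$ be a set of $n$ inflow and outflow arcs with capacities $m_j>0$, let $d$ have any sign, and let

$$X=\Big\{(x,y)\in\mathbb R^n_+\times\{0,1\}^n:\ \sum_{j\in N^+}x_j-\sum_{j\in N^-}x_j\le d,\ \ x_j\le m_jy_j,\ j\in N\Big\}.$$

We write $m(S)=\sum_{j\in S}m_j$ and $z^+=\max\{z,0\}$.

Sets $C^+\subseteq N^+$ and $C^-\subseteq N^-$ form a *flow cover* if the excess $\lambda=m(C^+)-m(C^-)-d$ is positive. Put

$$C^{++}=\{j\in C^+:m_j>\lambda\},\quad R=N^+\setminus C^+,\quad d'=d+m(C^-),\quad D=d+m(N^-).$$

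Let $L^-$ be any subset of $\{j\in N^-\setminus C^-:m_j>\lambda\}$, and let $L^{--}=N^-\setminus(C^-\cup L^-)$. In [3], $L^-$ is the whole of that set. We regard the choice of $L^-$ as part of the cover. The *simple generalized flow cover inequality* (SGFCI) is $s(x,y)\ge0$, where

$$s(x,y)=d'-\sum_{j\in C^+}x_j-\sum_{j\in C^{++}}(m_j-\lambda)(1-y_j)+\sum_{j\in L^-}\lambda y_j+\sum_{j\in L^{--}}x_j .$$

It is valid for $X$ [13]. The arcs of $R\cup C^-$ are called the *lifted arcs*. All our results assume

$$C^{++}\neq\emptyset\qquad\text{and}\qquad m_j\le D\ \text{ for } j\in R\cup C^-. \tag{A}$$

The second condition is mild. A larger capacity in $R$ can be reduced to $D$ without changing $X$, and a larger capacity in $C^-$ forces $y_j=1$.

## 3. Sequence independent lifting

Let $X^0$ be the subset of $X$ in which $(x_j,y_j)=(0,0)$ for $j\in R$ and $(x_j,y_j)=(m_j,1)$ for $j\in C^-$. Every inequality that reduces to the SGFCI at these values has the form

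$$\sum_{j\in R}(\alpha_jx_j-\beta_jy_j)+\sum_{j\in C^-}\big(\gamma_j(1-y_j)-\sigma_j(m_jy_j-x_j)\big)\le s(x,y). \tag{1}$$

We call (1) a *lifting* if it is valid for $X$, and let $\Pi$ be the polyhedron of coefficient vectors of liftings.

For $0\le z\le D$, the *lifting function* $f(z)$ is the minimum of $s(x,y)$ subject to the variable bounds, integrality of $y$, and

$$\sum_{j\in C^+}x_j-\sum_{j\in N^-\setminus C^-}x_j\le d'-z .$$

It is nondecreasing. Let $h_j$ be the term of arc $j$ in (1). Let $z_j=x_j$ for $j\in R$ and $z_j=m_j-x_j$ for $j\in C^-$. Then (1) is valid if and only if

$$\sum_j h_j\le f\Big(\sum_jz_j\Big)\quad\text{whenever}\quad 0\le x_j\le m_jy_j,\ \ y_j\in\{0,1\},\ \ \sum_jz_j\le D, \tag{2}$$

where $j$ runs over the lifted arcs.

Let $\varphi\ge0$ be a function on $[0,D]$ that vanishes near $0$. We call (1) *$\varphi$-admissible* if $h_j\le\varphi(z_j)$ holds for each lifted arc separately. Equivalently,

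$$\alpha_jz-\beta_j\le\varphi(z)\ \text{ on }[0,m_j]\quad(j\in R),\qquad \gamma_j\le\varphi(m_j),\ \ \sigma_j\ge0\quad(j\in C^-). \tag{3}$$

A *superadditive valid lifting function* is a function $\varphi\le f$ such that $\varphi(u)+\varphi(v)\le\varphi(u+v)$ for $u,v\ge0$ with $u+v\le D$. It is *nondominated* if no other such function lies above it. It is *maximal* if it agrees with $f$ at every $z$ at which lifting another variable first cannot lower the lifting function, that is, at which $f(z)\le f(z+v)-f(v)$ for all $v\in[0,D-z]$.

Part (b) below is the principle of sequence independent lifting [14, 4], and part (c) follows Zemel [15].

**Proposition 1.**

*(a) Every lifting is $f$-admissible.*

*(b) If $\varphi$ is a superadditive valid lifting function, every $\varphi$-admissible inequality is a lifting.*

*(c) The polytope $\operatorname{conv}(X)$ is full dimensional, and a lifting defines a facet if and only if it is an extreme point of $\Pi$.*

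*Proof.* For (a), vary one arc in (2) and use (A). For (b), note that $\sum h_j\le\sum\varphi(z_j)\le\varphi(\sum z_j)\le f(\sum z_j)$.

For (c), $X^0$ is full dimensional in its own variables because $d'=m(C^+)-\lambda>0$. By (A), each lifted arc can take the values $(0,0)$, $(0,1)$ and $(m_j,1)$ while the other lifted arcs stay fixed. So $X$ is full dimensional. Distinct liftings are not proportional, and hence the average of two of them does not define a facet.

Conversely, suppose that a lifting does not define a facet. Fix $j_0\in C^{++}$. There is a nonzero affine function $\ell$ that vanishes on the face and has no $x_{j_0}$ term. Consider the tight point of $X^0$ in which $N^-\setminus C^-$ is closed and $C^+$ is open and saturated, except that $x_{j_0}=m_{j_0}-\lambda$. Each of the following changes to it gives further tight points.

- For $j\in L^{--}$, open $j$. Then increase $x_j$ and $x_{j_0}$ by the same small amount.
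- For $j\in C^+\setminus\{j_0\}$, move a little flow from $j$ to $j_0$.
- For $j\in C^+$, close $j$. If $j\ne j_0$, also set $x_{j_0}=m_{j_0}-(\lambda-m_j)^+$.
- For $j\in L^-$, saturate $j_0$, open $j$, and take any $x_j\in[\lambda,m_j]$.

Taken in order, these points show that $\ell$ vanishes on $X^0$. Thus $\ell$ has the form of the left side of (1). Adding $\pm\varepsilon\ell$ to that side preserves validity at every vertex of $\operatorname{conv}(X)$ for small $\varepsilon>0$, so the lifting is not extreme. □

## 4. Lifting functions for single-node flow models

Let $a_1\ge\dots\ge a_r$ be the capacities of the arcs of $C^{++}\cup L^-$, and put $a_k=\lambda$ for $k>r$. Let $j_0$ be an arc of $C^{++}$ of smallest capacity $p$, and let $t$ be the largest index with $a_t=p$. We place $j_0$ in position $t$. Deleting it leaves the sequence $b_k=a_k$ for $k<t$ and $b_k=a_{k+1}$ for $k\ge t$. Define

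$$\mu=m(C^+\setminus C^{++})+m(L^{--}),\qquad M_k=\sum_{i=1}^ka_i,\qquad B_k=\sum_{i=1}^kb_i,\qquad T_k=M_k-\lambda+\mu .$$

Then $D=T_r$, and $M_k-B_k=p-a_{k+1}>0$ for $k\ge t$. Let

$$G(z)=k\lambda-(M_k-z)^+\qquad\text{for } M_k-\lambda\le z\le M_{k+1}-\lambda,\quad k=0,1,\dots$$

This function is continuous, has slopes $0$ and $1$, and passes through $(M_k-\lambda,(k-1)\lambda)$ and $(M_k,k\lambda)$. Therefore

$$k\lambda-(M_k-z)^+\le G(z)\le(k-1)\lambda+(z+\lambda-M_k)^+\qquad\text{for all }k\ge0,\ z\ge0. \tag{4}$$

For $t\le k<r$, define the possibly empty open intervals

$$J_k=(T_k,M_k),\qquad I_k=(T_k,B_k)\subseteq J_k .$$

For other $k$, both are empty. The lengths of $I_t,I_{t+1},\dots$ are nonincreasing. A number that lies in some $I_k$ is called *critical*.

The next result is Theorem 10 of [3] in different notation. We include a proof because our $L^-$ is more general.

**Theorem 1.** *We have $f(z)=k\lambda-(B_k-z)^+>G(z)$ for $z\in J_k$, and $f(z)=G(z)$ at all points of $[0,D]$ outside the intervals $J_k$.*

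*Proof.* Let $S$ consist of the closed arcs of $C^{++}$ and the open arcs of $L^-$. We may assume that the latter are saturated. With $\xi=\sum_{j\in C^+\setminus S}(m_j-x_j)+\sum_{j\in L^{--}}x_j$, we get

$$f(z)=\min\big\{(|S|-1)\lambda+\xi:\ m(S)+\xi\ge z+\lambda,\ \ 0\le\xi\le\mu+m(C^{++}\setminus S)\big\}.$$

Since $m(S)\le M_{|S|}$, (4) gives $f\ge G$.

Let $S_k$ consist of the first $k$ arcs. Choose $k\le r$ with $M_{k-1}\le z<M_k$, or $k=r$ if $z\ge M_r$. The solution $S=S_k$, $\xi=(z+\lambda-M_k)^+$ has value $G(z)$. It is feasible if $z\le T_k$, and hence if $k=r$. It is also feasible if $k<t$, because then $j_0\notin S$ and $\xi<\lambda<p$.

There remains the case $z\in J_k$. The solution $S=S_{k+1}$, $\xi=0$ has value $k\lambda$. If $z<B_k$, the solution $S=S_{k+1}\setminus\{j_0\}$, $\xi=z+\lambda-B_k$ has value $k\lambda-(B_k-z)$. Conversely, a solution with $|S|>k$ has value at least $k\lambda$. If $|S|=i\le k$, then $\xi>\mu$, so $S$ omits an arc of $C^{++}$ and $m(S)\le B_i$. The value is then at least $z-(B_i-i\lambda)\ge z-(B_k-k\lambda)$. □

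In this notation, the function of [3, Theorem 11] is

$$g(z)=G(z)\ \text{ if $z$ is critical},\qquad g(z)=f(z)\ \text{ otherwise}.$$

It gives up the amount $p-a_{k+1}$ on $I_k$.

**Definition 1.** *A cover is exceptional if $C^{++}$ consists of one arc, $L^-\neq\emptyset$, and*

$$0<p-\max_{j\in L^-}m_j<\lambda-\mu .$$

*Equivalently, $I_1\ne\emptyset$. All other covers are regular.*

For a regular cover, let $\psi_1=\psi_2=f$. For an exceptional cover we have $t=1$. In this case put

$$e=a_1-a_2>0,\qquad \rho=\lambda-\mu-e=B_1-T_1>0 .$$

Let $w_1(\delta)=e\delta/\rho$ and $w_2(\delta)=e/2$ for $0<\delta<\rho$, and let $w_1(0)=w_2(0)=0$. For $\nu=1,2$ define

$$\psi_\nu(z)=\begin{cases}f(z)-w_\nu(B_k-z)& z\in I_k,\ \ k=1,\dots,r-1,\\ f(z)&\text{otherwise.}\end{cases}$$

These two corrections are modeled on known ones for knapsack covers: the linear interpolation of [4], and the half-integral functions of Letchford and Souli [6] and Prasad et al. [11].

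From now on, $(\psi,w)$ denotes either pair $(\psi_\nu,w_\nu)$. The function $w$ is nondecreasing and subadditive on $[0,\rho)$, and

$$0<w(\delta)<e,\qquad w(\delta)+w(\rho-\delta)=e\qquad(0<\delta<\rho). \tag{5}$$

**Theorem 2.** *For every cover satisfying (A), $\psi$ is a superadditive valid lifting function. Moreover $\psi\ge g$, with strict inequality wherever $g<f$.*

*Proof.* The comparison with $g$ is clear for regular covers. For exceptional covers, $f-g=a_1-a_{k+1}\ge e>f-\psi$ on $I_k$. Superadditivity is proved in the Appendix. □

**Theorem 3.** *The functions $\psi_1$ and $\psi_2$ are nondominated and maximal, and $\psi_2\ge f/2$.*

*Proof.* Only exceptional covers and points $z\in I_k$ need attention. Let $\delta=B_k-z\in(0,\rho)$ and $v=B_1-(\rho-\delta)\in I_1$. Then $z+v=B_k+T_1=T_{k+1}\le D$. By Theorem 1, $f(z+v)=k\lambda+\mu$, so

$$f(z)+f(v)=(k+1)\lambda-\rho=f(z+v)+e. \tag{6}$$

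Thus maximality imposes no condition at $z$. By (5) and (6), $\psi(z)+\psi(v)=f(z+v)$. Any superadditive valid lifting function $\varphi\ge\psi$ therefore satisfies $\varphi(z)\le f(z+v)-\psi(v)=\psi(z)$. Finally, $f(z)>\lambda-\rho\ge e$, and so $\psi_2(z)=f(z)-e/2>f(z)/2$. □

**Corollary 1.** *Under (A), $f$ is superadditive on $[0,D]$ if and only if the cover is regular.*

*Proof.* Combine Theorem 2 with (6). □

The constant $1/2$ in Theorem 3 is best possible. At the midpoint $z$ of $I_1$, (6) forces $\varphi(z)/f(z)\le(\lambda+\mu)/(\lambda+\mu+e)$ for every superadditive valid lifting function $\varphi$. This bound tends to $1/2$ when $\mu=0$ and $e\to\lambda$. No positive constant works for $g$: if the cover is exceptional and $\mu=0$, then $g(z)/f(z)\to0$ as $z$ decreases to $T_1$.

## 5. Lifted simple generalized flow cover inequalities

The LSGFCI of [3, Theorem 12] is (1) with $\gamma_j=g(m_j)$, $\sigma_j=0$ and

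$$(\alpha_j,\beta_j)=\begin{cases}(1,\,M_k-k\lambda)&\text{if } M_k-\lambda<m_j<M_k\text{ for some }1\le k\le r,\\(0,0)&\text{otherwise.}\end{cases} \tag{7}$$

**Theorem 4.** *Assume (A). For $j\in R$, let $\alpha_jz-\beta_j\le\psi(z)$ on $[0,m_j]$. Then*

$$\sum_{j\in R}(\alpha_jx_j-\beta_jy_j)+\sum_{j\in C^-}\psi(m_j)(1-y_j)\le s(x,y) \tag{8}$$

*is valid for $X$. The choice (7) is allowed. With it, (8) is at least as strong as the LSGFCI, and every arc of $C^-$ with critical capacity has a strictly larger coefficient.*

*Proof.* Apply Proposition 1(b) and Theorem 2. By (4), the lines in (7) lie below $G\le\psi$ on $[0,m_j]$. □

We next identify the best lines. Put $P_i=(M_i-\lambda,(i-1)\lambda)$. For $j\in R$, let $k$ be the number of indices $1\le i\le r$ with $M_i-\lambda<m_j$. Let $E_j$ be the piecewise linear function on $[0,m_j]$ whose graph joins

$$(0,0),\quad P_1,\dots,P_k,\quad Q=(T_k,(k-1)\lambda+\mu),\quad (m_j,f(m_j)),$$

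where $Q$ is included only if $m_j\in J_k$. If $\mu=0$, then $Q=P_k$. An *edge* of $E_j$ is a segment of this path of positive length.

**Lemma 1.** *$E_j$ is the convex envelope of $f$ on $[0,m_j]$. If $m_j$ is not critical, then $E_j\le\psi_1$.*

*Proof.* All the listed points lie on the graph of $f$. For the first claim it therefore suffices to show that $E_j$ is convex and $E_j\le f$. If $k=0$, then $E_j=0$ and both claims hold, so let $k\ge1$.

The slopes up to $P_k$ are $0,\lambda/a_2,\dots,\lambda/a_k$. They are nondecreasing and less than $1$. Since $G$ is concave between consecutive points of this part of the path, that part lies below $G$.

Suppose $m_j\notin J_k$. The last edge is then a chord of $G$, which is concave on $[M_k-\lambda,m_j]$. Its slope is at least $\lambda/a_{k+1}$. So $E_j$ is convex and $E_j\le G\le\psi_1\le f$.

Suppose $m_j\in J_k$. From $P_k$ to $Q$ the path follows $G$ with slope $1$. The last edge has slope greater than $1$ because $f(m_j)>G(m_j)$, so $E_j$ is convex. On $(T_k,m_j]$, $f$ is concave and at least $G$, and hence it lies above the last edge.

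For an exceptional cover, $\psi_1(z)=k\lambda-(1+e/\rho)(B_k-z)^+$ on $J_k$, which is also concave and at least $G$. If $m_j$ is not critical, then $\psi_1(m_j)=f(m_j)$ and the same argument applies to $\psi_1$. □

**Theorem 5.** *Assume (A). Suppose that the cover is regular, or that no lifted arc has critical capacity. Then (1) is valid for $X$ if and only if it is $f$-admissible. The facet-defining liftings are exactly the inequalities*

$$\sum_{j\in R}(\alpha_jx_j-\beta_jy_j)+\sum_{j\in C^-}f(m_j)(1-y_j)\le s(x,y)$$

*in which, for each $j\in R$, the line $\alpha_jz-\beta_j$ contains an edge of $E_j$.*

*Proof.* Every $f$-admissible inequality is $\psi_1$-admissible. This is trivial for regular covers, and otherwise follows from (3) and Lemma 1. By Proposition 1, $\Pi$ is therefore the product of the planar sets (3) with $\varphi=f$.

For $j\in C^-$, the only extreme point of the planar set is $(\gamma_j,\sigma_j)=(f(m_j),0)$. For $j\in R$, the extreme points are the lines below $E_j$ that touch it at two distinct points, as in [3, Section 4]. These are the lines that contain an edge. Now apply Proposition 1(c). □

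We can also decide, for regular and exceptional covers alike, when the LSGFCI was already a facet.

**Corollary 2.** *Under (A), the LSGFCI defines a facet of $\operatorname{conv}(X)$ if and only if*

1. *no arc of $C^-$ has critical capacity, and*
2. *$\mu>0$, or no arc of $R$ has its capacity in an interval $J_k$.*

*Proof.* Suppose both conditions hold. Then $\gamma_j=f(m_j)$ for $j\in C^-$, and each line in (7) agrees with $f$ on a subinterval of $[0,m_j]$ of positive length. So the LSGFCI is an extreme point of the set of $f$-admissible vectors. It is then an extreme point of the subset $\Pi$.

Conversely, we show that if a condition fails, the LSGFCI can be perturbed in two opposite directions while staying $\psi_2$-admissible. If condition 1 fails at $j$, perturb $\gamma_j=g(m_j)<\psi_2(m_j)$.

If $\mu=0$ and $m_j\in J_k$ for some $j\in R$, rotate the line $z-M_k+k\lambda$ slightly about $P_k$. To the left of $P_k$ it stays below $E_j\le G$, whose slopes there are less than $1$. On $(T_k,m_j]$ the original line equals $G$, and $\psi_2-G$ is bounded below by a positive constant. □

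If $d\ge0$, then $m(C^-)\le d'\le T_t$, so condition 1 holds automatically. The gain over [3] then lies entirely in the coefficients of the inflow arcs.

**Corollary 3.** *Assume (A), and let $(x^*,y^*)$ satisfy $0\le x_j^*\le m_jy_j^*$ and $0\le y^*_j\le1$ for all $j$. Call the left side of (1) at this point the value of a lifting. Each of the following can be found in $O(n\log n)$ arithmetic operations:*

*(a) under the hypothesis of Theorem 5, a facet-defining lifting whose value, and hence violation, is maximum over all liftings;*

*(b) for any cover, a lifting whose value is at least half the maximum and at least that of every $g$-admissible inequality.*

*Proof.* Maximize the value over the $\varphi$-admissible inequalities, with $\varphi=f$ in (a) and $\varphi=\psi_2$ in (b). The problem separates by arcs. For $j\in C^-$, take $(\gamma_j,\sigma_j)=(\varphi(m_j),0)$. For $j\in R$, take an edge over $x_j^*/y_j^*$ of the closed convex envelope of $\varphi$ on $[0,m_j]$, or any edge if $y_j^*=0$.

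Since $G\le\varphi\le f$, the proof of Lemma 1 shows that this envelope agrees with $E_j$ up to $P_k$. Beyond $P_k$, $\varphi$ has at most three linear pieces. After sorting, each arc therefore takes $O(\log n)$ operations by binary search.

Part (a) follows from Theorem 5. For (b), use $g\le\psi_2$. Also, since $f/2\le\psi_2$, halving the left side of any lifting gives a $\psi_2$-admissible inequality. □

*Example 1.* Consider

$$x_1+x_2+x_3-x_4-x_5-x_6\le-3,\qquad (m_1,\dots,m_6)=(14,14,25,12,2,25),$$

with $C^+=\{1,2\}$, $C^-=\{6\}$ and $L^-=\{4\}$. Then $\lambda=6$, $\mu=2$, $t=2$, $r=3$, $D=36$ and $I_2=(24,26)$. The cover is regular, $g(25)=9$ and $f(25)=11$. The LSGFCI is

$$x_1+x_2+8(1-y_1)+8(1-y_2)+\alpha x_3-\beta y_3+\gamma(1-y_6)\le22+6y_4+x_5$$

with $(\alpha,\beta,\gamma)=(1,16,9)$, and it does not define a facet. The graph of $E_3$ joins $(0,0)$, $(8,0)$, $(22,6)$, $(24,8)$ and $(25,11)$. By Theorem 5 there are exactly four facet-defining liftings. They have $\gamma=11$ and

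$$(\alpha,\beta)\in\{(0,0),\ (3/7,24/7),\ (1,16),\ (3,64)\}.$$

The last facet is not a $g$-admissible lifting for any cover. Indeed, when a lifting is written with all variables on the left, an outflow $x_j$ has coefficient $-1$ or a nonnegative coefficient. So $x_5$ fixes the scaling. It follows that $C^+\subseteq\{1,2\}$ and $\lambda=6$. The equation $m(C^+)-m(C^-)=3$ and the absence of $x_4$ then force the cover above, for which $11>g(25)$.

The nonzero flow coefficients of this facet also differ in absolute value. Hence it is not an LFCI, and it does not come from aggregating the continuous variables of the row into one, as in [8, 9]. Since it defines a facet, it is not a nonnegative combination of any of these inequalities either.

## 6. Lifted flow cover inequalities

Let $\overline m=\max_{j\in C^+}m_j$ and $g_0(z)=\max_{k\in\mathbb Z}\{k\lambda-(k\overline m-z)^+\}$. For $L^+\subseteq R$ and $K\subseteq N^-\setminus C^-$, the LFCI of [3, Theorem 8] is

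$$\begin{aligned}&\sum_{j\in L^+}\big(x_j-(m_j-g_0(m_j))y_j\big)+\sum_{j\in C^-}g_0(m_j)(1-y_j)\\&\quad\le d'-\sum_{j\in C^+}x_j-\sum_{j\in C^{++}}(m_j-\lambda)(1-y_j)-\sum_{j\in K}g_0(-m_j)y_j+\sum_{j\in N^-\setminus(C^-\cup K)}x_j .\end{aligned} \tag{9}$$

To *split* an arc $j$ is to replace it by parallel arcs whose capacities sum to $m_j$. Substituting $(cx_j/m_j,\,y_j)$ for the variables of each piece of capacity $c$ turns a valid inequality for the split model into a valid inequality for $X$.

**Theorem 6.** *Under (A), every LFCI is implied by the variable bounds and a single inequality (8) for a model obtained by splitting arcs of $K$.*

*Proof.* For $j\in K$, write $m_j=q_j\overline m+c_j$ with $q_j$ an integer and $0\le c_j<\overline m$. Then $-g_0(-m_j)=q_j\lambda+\min\{\lambda,c_j\}$. Split $j$ into $q_j$ arcs of capacity $\overline m$ and, if $c_j>0$, one arc of capacity $c_j$. Let $L^-$ consist of the pieces of capacity greater than $\lambda$. Splitting does not affect $\lambda$, $D$ or (A).

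After substitution, a piece in $L^-$ contributes $\lambda y_j$ to $s$. Any other piece contributes $c_jx_j/m_j\le c_jy_j$. So $s$ is at most the right side of (9).

In the split model $M_k\le k\overline m$ for all $k$, so (4) gives $g_0\le G\le\psi$ on $[0,D]$. Since $g_0$ has slopes $0$ and $1$, the line $z-m_j+g_0(m_j)$ lies below $g_0$ on $[0,m_j]$. Use this line in (8) for $j\in L^+$, and the zero line for $j\in R\setminus L^+$. The left side of (8) is then at least that of (9). □

## 7. The complexity of exceptional covers

A minimal knapsack cover can always be lifted to a facet in polynomial time [16]. Hardness is known there for recognizing valid liftings [5], and for a prescribed lifting sequence that includes variables fixed at one [2]. For flow covers, the problem is hard even when any facet-defining lifting is acceptable. Such a lifting always exists, because $\Pi$ is nonempty and, by (3), contains no line.

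**Theorem 7.** *For exceptional covers satisfying (A), it is NP-hard to compute a facet-defining lifting, or a lifting of maximum value in the sense of Corollary 3. This holds even when $|N^+|=1$.*

*Proof.* We reduce from Subset Sum. Given positive integers $c_1,\dots,c_q<W$, the question is whether $c(S)=\sum_{j\in S}c_j$ equals the integer $W$ for some $S$.

Put $\lambda=W+1$ and $a=W+2$. Let $N^+=C^+$ consist of one arc of capacity $a+1$. Let $L^-$ consist of $q$ arcs of capacity $a$, let $C^-=\{1,\dots,q\}$ with $m_j=a-c_j$, and let $L^{--}=\emptyset$. Take $d=2-m(C^-)$, so that the excess is $\lambda$.

The cover is exceptional, with $\mu=0$, $e=1$ and $D=qa+2$, and (A) holds. For $1\le k\le q$ we have $M_k=ka+1$, $B_k=ka$ and $T_k=ka-W$. In particular, $f(m_j)=\lambda-c_j$.

Let $S\subseteq C^-$ have $k\ge1$ elements. Then $m(S)=ka-c(S)\le D$ and $\sum_{j\in S}f(m_j)=k\lambda-c(S)$.

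*Case 1. $c(S)<W$.* Then $m(S)\in I_k$, and $f(m(S))=k\lambda-c(S)$.

*Case 2. $c(S)=W$.* Then $m(S)=T_k$, and $f(m(S))=(k-1)\lambda=k\lambda-c(S)-1$.

*Case 3. $c(S)\ge W+1=\lambda$.* Then $k\ge2$, and (4) gives

$$f(m(S))\ge(k-1)\lambda-(M_{k-1}-m(S))^+=k\lambda-c(S).$$

If some subset sums to $W$, then by (2) no lifting has $\gamma_j=f(m_j)$ for all $j$.

If no subset sums to $W$, then (2) and the monotonicity of $f$ show that $\gamma_j=f(m_j)$, $\sigma_j=0$ is a lifting. By (3), $\Pi=\{\gamma_j\le f(m_j),\ \sigma_j\ge0,\ j\in C^-\}$, and this lifting is its only extreme point.

Thus the coefficients of any facet-defining lifting decide the instance. So do those of a lifting of maximum value at $(x^*,y^*)=(0,0)$, where the value is $\sum_j\gamma_j$. □

Unless P = NP, Corollary 3(a) therefore does not extend to all covers.

## Appendix

We prove that $\psi$ is superadditive. Recall that $G\le\psi\le f$. The function $\psi$ is nondecreasing: it differs from $f$ only on intervals $I_k$, where it is increasing and lies between $G(T_k)=f(T_k)$ and $f(B_k)$.

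Let $u,v\ge0$ with $u+v\le D$. Since $\psi=0$ on $[0,M_1-\lambda]$, monotonicity settles the case in which $u$ or $v$ lies in that interval. Otherwise choose $i,l\ge1$ with

$$M_i-\lambda<u\le M_{i+1}-\lambda,\qquad M_l-\lambda<v\le M_{l+1}-\lambda,$$

and put $k=i+l$. By Theorem 1 and $B_i\le M_i$,

$$\psi(u)\le i\lambda-(B_i-u)^+,\qquad\text{and}\qquad\psi(u)=i\lambda-(M_i-u)^+\ \text{ if }u\notin J_i. \tag{10}$$

The same holds for $v$ and $l$.

Both sequences $(a_h)$ and $(b_h)$ are nonincreasing, and $b_h\ge a_{h+1}$. Hence

$$M_i+B_l\ge M_k, \tag{11}$$

$$B_i+B_l\ge b_1+B_{k-1}\ge M_k-(a_1-b_1), \tag{12}$$

$$M_i+M_l\ge a_1+M_{k-1}\ge M_k+(a_1-a_2). \tag{13}$$

Moreover, whenever $U+V\ge M_k$, (4) gives

$$i\lambda-(U-u)^++l\lambda-(V-v)^+\le k\lambda-(M_k-u-v)^+\le G(u+v)\le\psi(u+v). \tag{14}$$

*Case 1. $t\ge2$.* Here $b_1=a_1$. By (12) we may take $U=B_i$ and $V=B_l$ in (14), and (10) gives the result.

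*Case 2. $u\notin J_i$ or $v\notin J_l$.* By symmetry, assume the former. By (11) we may take $U=M_i$ and $V=B_l$ in (14), and (10) again gives the result.

In the remaining cases $t=1$, $u\in J_i$ and $v\in J_l$. In particular, $r\ge2$ and $\mu<\lambda$.

*Case 3. The cover is regular.* Then $a_1-a_2\ge\lambda-\mu$, and no number is critical. So $\psi(u)+\psi(v)=k\lambda$. By (13),

$$u+v>M_i+M_l-2(\lambda-\mu)\ge T_k .$$

Since $u+v\le T_r$, we have $k<r$. Now $\psi=k\lambda$ on the nonempty interval $J_k$, so $\psi(u+v)\ge k\lambda$ by monotonicity.

*Case 4. The cover is exceptional.* Let $\delta_1=(B_i-u)^+$, $\delta_2=(B_l-v)^+$ and $\delta=\delta_1+\delta_2$. Then $\delta_1,\delta_2\in[0,\rho)$ and

$$\psi(u)+\psi(v)=k\lambda-\delta-w(\delta_1)-w(\delta_2).$$

Since $b_1=a_2$, (12) gives $u+v\ge M_k-e-\delta$.

Suppose $\delta\ge\rho$. Then $\delta_1>0$ and $\delta_2\ge\rho-\delta_1$, so (5) and the monotonicity of $w$ give $w(\delta_1)+w(\delta_2)\ge e$. By (4),

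$$\psi(u+v)\ge G(u+v)\ge k\lambda-e-\delta\ge\psi(u)+\psi(v).$$

Suppose $\delta<\rho$. Then $u+v>M_k-e-\rho=T_k$, and so $k<r$. Let $\delta'=(B_k-u-v)^+$. Since $B_k\le M_k-e$, we have $\delta'\le\delta$. Either $u+v\in J_k$ or $u+v\ge M_k$, and in both situations $\psi(u+v)\ge k\lambda-\delta'-w(\delta')$. As $w$ is nondecreasing and subadditive,

$$\psi(u+v)\ge k\lambda-\delta-w(\delta)\ge\psi(u)+\psi(v).\qquad\square$$
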